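# The Round-by-Round Value of Hessians in Strongly Convex Distributed Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex stochastic optimization with Lipschitz Hessians on a master/workers architecture in which each of $m$ nodes holds $n$ iid samples. For every fixed number $T$ of communication rounds and all condition numbers $5\le\kappa\le c_Tn/\log m$, we determine the minimax error, in the worst case over the dimension $d$, up to a factor depending only on $T$. The error follows one explicit recursion for all message lengths from one vector up to $o(d^2)$ bits, and a second one for all lengths from $\widetilde O(nd^2)$ up to $e^{o(d)}$ bits. The upper bounds come from new second-order methods. One of them converges quadratically per round near the solution, down to the statistical error, although each worker sends a single vector. The lower bounds hold in sufficiently large dimension for arbitrary protocols with unlimited local computation. For well-conditioned problems, $T$ rounds reach the centralized accuracy exactly when $m=O(n^{2^{T+1}-2})$, and sending Hessians does not change this. For ill-conditioned problems it can help by a polynomial factor, which we compute.

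## I. Introduction

In distributed optimization several nodes minimize a common objective while each sees only part of the data. Communication is usually the scarce resource, and second-order methods are attractive because they promise to need less of it. This paper asks how much they can save for the problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\xi f(x,\xi)\tag{1}$$

on a master/workers architecture. A budget of $N=mn$ iid realizations of $\xi$ is divided equally among $m$ nodes, which communicate for $T$ rounds. The losses are $\mu$-strongly convex and $H$-smooth, with $L$-Lipschitz Hessians. We write $\kappa=H/\mu$, and $\sigma^2$ bounds the gradient noise at the solution $x^*$.

With all data in one place, the optimal error $F(x)-F(x^*)$ is of order $\sigma^2/(\mu N)$. Agafonov et al. [1] set the goal of reaching this accuracy with as few rounds and as many workers as possible. Three lines of work bear on it.

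*1) Stochastic approximation:* When each sample supplies one stochastic gradient, the optimal rates for smooth problems are known up to logarithms [2]. Quadratic problems are easier, because the mean of a local SGD iterate follows exact gradient descent, so averaging local runs is effective [3]. Bullins et al. [4] use this to solve the subproblems of a distributed Newton method. Other nearly unbiased estimates of the Newton direction appear in [5], [6].

*2) Sample average approximation:* For well-conditioned problems, averaging the local empirical minimizers gives error $O(1/N+1/n^2)$. A bias correction improves this to $O(1/N+1/n^3)$ under additional smoothness [7]. Following the average by a Newton step with transmitted Hessians gives $O(1/N+1/n^4)$ in two rounds [8]. Distributed variance reduction converges linearly and needs logarithmically many rounds once $n\gtrsim\kappa$ [9].

*3) Exploiting statistical similarity:* The master's data can serve as a preconditioner [10], [11], [12]. In [1] the master's Hessian drives an accelerated cubic Newton method with vector messages. Suppressing the other parameters, its guarantee for strongly convex losses is

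$$\exp\left(-T\min\{\mu^{1/3},\mu^{1/2}n^{1/4}\}\right)+\frac1{\mu N}.$$

Later work improves the acceleration [13], [14], but the rates remain linear. The multi-round lower bounds of [9], [15] restrict the operations that an algorithm may perform. Arjevani and Shamir [15] ask for bounds without such restrictions.

### A. Our contribution

We find the optimal error after each round, both when Hessians can be sent and when they cannot. Put $\Delta(\epsilon)=L^2\epsilon/\mu^3$. Up to a constant, this is the rescaled gap that appears in the complexity bound of [1]. Define

$$\psi_{\rm vec}(\epsilon)=\kappa\min\{1,\Delta(\epsilon)\},\qquad \psi_{\rm mat}(\epsilon)=\min\{\kappa,\sqrt{\Delta(\epsilon)},\Delta(\epsilon)\}.\tag{2}$$

For either choice of $\psi$ and any $\nu>0$, let

$$\varepsilon_0(\nu)=\frac{\sigma^2}{\mu\nu},\qquad \varepsilon_{t+1}(\nu)=\frac{\psi(\varepsilon_t(\nu))}{\nu}\,\varepsilon_t(\nu).\tag{3}$$

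Suppose that $m\ge2$, $\kappa\ge5$ and $n\ge C_1(T+1)^2\kappa\log m$ for a universal constant $C_1$. We prove that the minimax error, in the worst case over the dimension, satisfies

$$\mathcal E_T\asymp_T\ \varepsilon_T(n)+\frac{\sigma^2}{\mu N}.\tag{4}$$

Here $\psi=\psi_{\rm vec}$ for messages between one vector and $o(d^2)$ bits, and $\psi=\psi_{\rm mat}$ for messages between $\widetilde O(nd^2)$ and $e^{o(d)}$ bits. The symbol $\asymp_T$ hides factors depending only on $T$.

The proof has two parts. First, we give methods attaining (4) in every dimension. In the vector method, the workers jointly estimate a Newton point in one round. The master then uses that point to build a control variate, which reduces the error by a further factor $\kappa/n$. The ingredients are variance reduction [9], [16], the averaging principle of [3], [4], and, for the matrix method, a recent inequality of Zhang et al. [17].

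Second, we show that no protocol does better in large dimension. We embed a noisy version of pointer chasing [18] into problem (1). The analysis borrows from information complexity [19], [20] and from lifting with low-discrepancy gadgets [21]. Losses indexed by codewords were used for a different purpose by Feldman [22].

Table I shows the resulting trade-off between rounds and workers.

**Table I.** The largest exponent $\gamma$ such that $m=n^\gamma$ nodes reach error $O(\sigma^2/(\mu N))$ in $T=1,2,3,4$ rounds. Here $H=\sigma=1$ and $\mu=n^{-\alpha}/5$. All entries are optimal in the worst case over the dimension.

| | $L=\infty$, either regime | $L=1$, vectors | $L=1$, Hessians |
|---|---|---|---|
| $\alpha=0$ | 1, 2, 3, 4 | 2, 6, 14, 30 | 2, 6, 14, 30 |
| $\alpha=1/4$ | 3/4, 3/2, 9/4, 3 | 3/4, 9/4, 21/4, 45/4 | 1, 3, 7, 15 |
| $\alpha=1/2$ | 1/2, 1, 3/2, 2 | 1/2, 1, 3/2, 5/2 | 1/2, 5/4, 5/2, 5 |

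## II. Problem Class and Communication Model

In this section we state the assumptions and define the minimax error. The letter $C$ and the symbol $\lesssim$ refer to universal constants, and logarithms are natural.

**Assumption 1.** For every $\xi$, the function $f(\cdot,\xi)$ is twice continuously differentiable, and for all $x,y\in\mathbb R^d$,

$$\mu I\preceq\nabla^2f(x,\xi)\preceq HI,\qquad \|\nabla^2f(x,\xi)-\nabla^2f(y,\xi)\|\le L\|x-y\|.$$

Moreover, $F$ is finite and $\mathbb E\|\nabla f(x^*,\xi)\|^2\le\sigma^2$.

We allow $L\in(0,\infty]$. The noise condition replaces the global Lipschitz condition of [1], which no strongly convex function on $\mathbb R^d$ satisfies.

**Assumption 2.** We have $m\ge2$, $\kappa\ge5$ and $n\ge C_1(T+1)^2\kappa\log m$, where $C_1$ is a sufficiently large universal constant.

### A. Protocols

Node 1 is the master and the other nodes are workers. In one round the master broadcasts a message of any length, and then every worker returns at most $B(d)$ bits. After $T$ rounds the master outputs a point $x^T$. Local computation and randomization are unrestricted, and $\mu,H,L,\sigma$ are known.

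The minimax error $\mathcal E_T$ is the infimum of all $\epsilon$ with the following property: in every dimension, some protocol achieves $F(x^T)-F(x^*)\le\epsilon$ with probability at least $2/3$ on every problem satisfying Assumption 1. We consider two regimes.

- **Vector regime:** $Cd\log(dN)\le B(d)=o(d^2)$, and $\psi=\psi_{\rm vec}$.
- **Matrix regime:** $Cnd^2\log(dN)\le B(d)=e^{o(d)}$, and $\psi=\psi_{\rm mat}$.

The limits are taken as $d\to\infty$ with all other parameters fixed.

### B. Properties of the recursion

In both regimes $\psi$ is nondecreasing, $\psi\le\kappa$, and $\psi(b\epsilon)\le b\psi(\epsilon)$ for $b\ge1$. By induction,

$$\varepsilon_T(\nu)\le\varepsilon_T(\nu/b)\le b^{2^{T+1}-1}\varepsilon_T(\nu)\qquad(b\ge1).\tag{5}$$

## III. Second-Order Methods with Optimal Progress per Round

We measure progress by $V(x)=\langle\nabla F(x),x-x^*\rangle$. Convexity, strong convexity and cocoercivity give

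$$F(x)-F(x^*)\le V(x),\quad \mu\|x-x^*\|^2\le V(x),\quad \mathbb E\|\nabla f(x,\xi)-\nabla f(x^*,\xi)\|^2\le HV(x).\tag{6}$$

### A. The local solver

All nodes use the same two-phase schedule, as in Stich [23]. Given a random vector field $g$, a closed convex set $Q$ and a start $x_0\in Q$, the procedure $\mathrm{SGD}(g,Q,x_0)$ takes $2K$ steps $x\leftarrow\Pi_Q(x-\eta g(x))$, each with fresh randomness.

The first $K$ steps use $\eta=1/(2a)$. The remaining steps use $\eta_i=4/(\mu(i+i_0))$ for $i=0,\dots,K-1$, where $i_0=8a/\mu$. Let $\hat x_i$ be the starting point of step $i$ of the second phase, and let $w_i\propto i+i_0-1$ be weights summing to one. The *averaged output* is $\sum_iw_i\hat x_i$. The *sampled output* equals $\hat x_i$ with probability $w_i$.

**Lemma 1.** Let $u\in Q$, $a\ge\mu$ and $K\ge8a/\mu$. Suppose that a function $W$ and numbers $b,s\ge0$ satisfy, for all $x\in Q$,

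$$W(x)\ge\mu\|x-u\|^2,\quad \langle\mathbb Eg(x),x-u\rangle\ge\tfrac34W(x)-b,\quad \mathbb E\|g(x)\|^2\le aW(x)+s^2.$$

Then

$$\sum_iw_i\,\mathbb EW(\hat x_i)\le\mu\|x_0-u\|^2e^{-\mu K/(4a)}+8b+\frac{24s^2}{\mu K}.$$

*Proof.* Let $R$ and $R^+$ be the expected squared distances to $u$ before and after a step with $\eta\le1/(2a)$. Expanding the square gives

$$R^+\le(1-\eta\mu/2)R-\tfrac\eta2\,\mathbb EW+2\eta b+\eta^2s^2.$$

Thus the first phase ends with

$$R_0\le e^{-\mu K/(4a)}\|x_0-u\|^2+4b/\mu+s^2/(a\mu).$$

In the second phase the same inequality reads

$$\mathbb EW(\hat x_i)\le\tfrac\mu2\big[(i+i_0-2)R_i-(i+i_0)R_{i+1}\big]+4b+2\eta_is^2.$$

Multiply by $i+i_0-1$ and sum. The bracket telescopes, and the multipliers sum to at least $K^2/2$. The weighted mean is therefore at most $\mu i_0^2R_0/K^2+4b+16s^2/(\mu K)$. Substituting the bound on $R_0$ and using $i_0\le K$ completes the proof. ∎

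The matrix method also needs the following result.

**Lemma 2** ([17, Lemma 5.1]). If $h$ is convex with $L$-Lipschitz Hessian, then

$$\|\nabla h(x)-\nabla h(z)-\nabla^2h(z)(x-z)\|^2\le4L\|x-z\|\big(h(x)-h(z)-\langle\nabla h(z),x-z\rangle\big).$$

### B. The method

Let $a$ be a large universal multiple of $H$. Set

$$K=\Big\lfloor\frac n{4T+4}\Big\rfloor,\qquad \varphi=\frac{\sigma^2}{\mu mK},\qquad \Lambda=C(T+1).$$

Each node splits its data into $2T+2$ batches of $2K$ samples and takes a fresh batch whenever it needs one. The accuracy targets are

$$E_0=\frac{\Lambda\sigma^2}{\mu K},\qquad E_{t+1}=\Lambda\max\Big\{\frac{E_t\psi(E_t)}K,\varphi\Big\}.$$

For the current point $z$, write

$$A_\xi=\nabla^2f(z,\xi),\qquad \ell_\xi(x)=\nabla f(z,\xi)+A_\xi(x-z),\qquad r_\xi(x)=\nabla f(x,\xi)-\ell_\xi(x).$$

---

**Algorithm 1**

**Step 0.** The master minimizes the empirical loss of one batch. From this minimizer it runs SGD on $\mathbb R^d$ with $g=\nabla f(\cdot,\xi)$. The sampled output is $z_0$.

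**Step 1.** In round $t+1$, set $z=z_t$, $\epsilon=E_t$, $\rho=\sqrt{\epsilon/\mu}$ and $\Delta=\Delta(\epsilon)$. The master broadcasts $z$. In the vector regime use (N) if $\Delta\le1/16$. In the matrix regime use (M) if $\Delta\le\kappa^2$. Otherwise use (G). Below, $\xi$ in the definition of $g$ is a fresh sample of the master.

- **(G)** Each worker returns its batch gradient at $z$. Let $\tilde g$ be their mean. Set $g(x)=\nabla f(x,\xi)-\nabla f(z,\xi)+\tilde g$ and $Q=\mathbb R^d$.
- **(N)** Each worker runs $\mathrm{SGD}(\ell_\xi,\mathbb R^d,z)$ on its own samples and returns the averaged output. Let $y$ be the mean of these outputs. Set $g(x)=\nabla f(x,\xi)-\ell_\xi(y)$ and $Q=\{x:\|x-z\|\le\rho\}$.
- **(M)** The workers supply $\tilde g$ as in (G), together with the $2K$ affine maps $\ell_\xi$ of a second batch. Set $g(x)=\bar\ell(x)+r_\xi(x)$, where $\bar\ell$ averages one unused map from every worker. Set $Q=\{x:\|x-z\|\le\rho,\ \langle\tilde g,z-x\rangle\le4\epsilon\}$.

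**Step 2.** The master lets $z_{t+1}$ be the sampled output of $\mathrm{SGD}(g,Q,z)$. After $T$ rounds it returns $z_T$.

---

In the vector regime a worker makes at most one pass over its data and uses only gradients and Hessian-vector products.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\nu=n/(C(T+1)^2)$. In both regimes and in every dimension, Algorithm 1 satisfies

$$F(z_T)-F(x^*)\le\max\Big\{\varepsilon_T(\nu),\frac{\sigma^2}{\mu m\nu}\Big\}$$

with probability at least $2/3$.

*Proof.* Assumption 2 gives $K/\Lambda\ge\kappa$. Since $\psi$ is nondecreasing and at most $\kappa$, induction yields

$$E_t=\max\{\varepsilon_t(K/\Lambda),\Lambda\varphi\},\qquad \Lambda\varphi\le E_t\le\sigma^2/H.$$

Put $\tau=1/(4T+4)$. We show that each bound $V(z_t)\le E_t$ fails with probability at most $\tau$, given the previous one. Together with (5) and (6), this proves the theorem for exact messages. We treat rounding at the end.

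*Initialization.* Let $\hat F$ be the empirical loss of the first batch and $x'$ its minimizer. Then $\mu\|x'-x^*\|\le\|\nabla\hat F(x^*)\|$, so $\mu\mathbb E\|x'-x^*\|^2\le\sigma^2/(\mu K)$. Lemma 1 with $W=V$, $b=0$ and $s^2=2\sigma^2$ gives $\mathbb EV(z_0)\lesssim\sigma^2/(\mu K)$. Markov's inequality proves the bound for $t=0$.

Now condition on the past and assume $V(z)\le\epsilon$. Then $\|z-x^*\|\le\rho$ and $\mathbb E\|\nabla f(z,\xi)\|^2\le4\sigma^2$. Consequently $\zeta=\tilde g-\nabla F(z)$ satisfies $\mathbb E\|\zeta\|^2\lesssim\mu\varphi$. Since $K/\kappa$ exceeds a large multiple of $\log m$,

$$\epsilon\,e^{-\mu K/(4a)}\le\frac{\sigma^2}{\mu K}\cdot\frac K\kappa\,e^{-\mu K/(4a)}\lesssim\varphi.\tag{7}$$

This controls the first term of Lemma 1 in each application below. We claim that

$$\mathbb EV(z_{t+1})\lesssim\frac{\epsilon\,\psi(\epsilon)}K+\varphi,\tag{8}$$

where in case (M) we condition on an event of probability at least $1-\tau/2$. Markov's inequality then completes the induction.

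*Case (G).* Condition on $\zeta$. We have $\mathbb Eg(x)=\nabla F(x)+\zeta$, and (6) gives

$$\langle\mathbb Eg(x),x-x^*\rangle\ge\tfrac34V(x)-\|\zeta\|^2/\mu,\qquad \mathbb E\|g(x)\|^2\le3HV(x)+3H\epsilon+3\|\zeta\|^2.$$

Lemma 1 yields $\mathbb EV(z_{t+1})\lesssim\kappa\epsilon/K+\varphi$. This implies (8), because $\psi(\epsilon)\ge\kappa/16$ whenever (G) is used.

*Case (N).* Let $A=\nabla^2F(z)$ and $\|h\|_A^2=\langle Ah,h\rangle$. Let $y^*=z-A^{-1}\nabla F(z)$ be the Newton point. Here $L\rho\le\mu/4$, so for $x\in Q$ and all $h$,

$$V(x)\ge\tfrac34\|x-x^*\|_A^2,\qquad \|r_\xi(x)\|^2\le\tfrac14L^2\rho^4=\tfrac14\mu\epsilon\Delta,\qquad \mathbb E\|A_\xi h\|^2\le H\|h\|_A^2.\tag{9}$$

Since $\mathbb E\ell_\xi(x)=A(x-y^*)$, we have $A(x^*-y^*)=-\mathbb Er_\xi(x^*)$. Hence

$$\|x^*-y^*\|_A^2\le\epsilon\Delta/4,\qquad \mu\|z-y^*\|^2\le3\epsilon.$$

For a worker, take $u=y^*$ and $W(x)=\|x-y^*\|_A^2$. The decomposition

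$$\ell_\xi(x)=A_\xi(x-y^*)+A_\xi(y^*-x^*)+\nabla f(x^*,\xi)-r_\xi(x^*)$$

shows that $\mathbb E\|\ell_\xi(x)\|^2\lesssim HW(x)+\sigma^2$. By Lemma 1 and convexity of $W$, the worker's output $y_i$ satisfies $\mathbb E\|y_i-y^*\|_A^2\lesssim\sigma^2/(\mu K)$.

The worker's recursion is affine and uses fresh samples. Therefore $\mathbb Ey_i$ is the output of the same procedure with the exact field $A(x-y^*)$, for which $s=0$. Lemma 1 and (7) give $\|\mathbb Ey_i-y^*\|_A^2\lesssim\varphi$. The workers are independent, so $\omega:=\|y-y^*\|_A^2$ satisfies $\mathbb E\omega\lesssim\varphi$.

For the master, condition on $y$. Then $\mathbb Eg(x)=\nabla F(x)-A(y-y^*)$ and $g(x)=A_\xi(x-y)+r_\xi(x)$. By (9), for $x\in Q$,

$$\langle\mathbb Eg(x),x-x^*\rangle\ge\tfrac34V(x)-\tfrac43\omega,\qquad \mathbb E\|g(x)\|^2\lesssim H\big(V(x)+\epsilon\Delta+\omega\big).$$

Lemma 1 gives $\mathbb EV(z_{t+1})\lesssim\kappa\epsilon\Delta/K+\varphi$, which is (8).

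*Case (M).* The event $\rho\|\zeta\|\le3\epsilon$ fails with probability $O(\varphi/\epsilon)\le\tau/2$. Condition on a value of $\zeta$ in this event. Then $x^*\in Q$, because $\langle\nabla F(z),z-x^*\rangle\le\epsilon$. For $x\in Q$ we have $\langle\nabla F(z),z-x\rangle\le7\epsilon$ and $F(x)-F(z)\le V(x)$. Lemma 2 and the Taylor bound now give

$$\mathbb E\|r_\xi(x)\|^2\le\min\Big\{4L\rho\,(V(x)+7\epsilon),\ \tfrac14\mu\epsilon\Delta\Big\}\lesssim HV(x)+\mu\epsilon\min\{\sqrt\Delta,\Delta\},$$

where we used $L\rho=\mu\sqrt\Delta\le H$.

The field $g$ is unbiased for $\nabla F$. Using (6) and $\ell_\xi=\nabla f(\cdot,\xi)-r_\xi$,

$$\mathbb E\|g(x)\|^2\le\|\nabla F(x)\|^2+\frac{\mathbb E\|\ell_\xi(x)\|^2}{m-1}+\mathbb E\|r_\xi(x)\|^2\lesssim HV(x)+\frac{\sigma^2}m+\mu\epsilon\,\psi_{\rm mat}(\epsilon).$$

Lemma 1 gives (8).

*Rounding.* In (N), let the workers send $y_i-z$. Measure gradients, these differences, and Hessians in units of $\sigma$, $\sigma/\mu$, and $\mu$, respectively. Round every entry to a multiple of $1/(dN^2)$. The rounding error is absorbed into $\zeta$ in (G) and into $\omega$ in (N). In (M) it also perturbs $g$ on $Q$ by $O(\sigma/N^2)$, which adds only $O(\varphi)$ to the bound.

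Hessian entries are at most $\kappa\le N$ units. At most $N$ vectors are sent, each with second moment $O(1)$ as long as the targets are met. Clipping them at $C\sqrt N$ units therefore adds at most $1/12$ to the failure probability. Thus $O(\log(dN))$ bits per entry suffice, and the total failure probability is at most $1/4+1/12=1/3$. ∎

## IV. Matching Lower Bounds for Arbitrary Protocols

We first describe a communication game and then embed it into problem (1).

### A. Noisy pointer chasing

An *observation* of a string in $\{\pm1\}^k$ reveals each bit independently with probability $p$ and erases it otherwise. Let $Y$ be the set of observations with at most $2pk$ revealed bits. Fix a universal $p>0$ so small that $|Y|\le e^{k/2000}$ for all large $k$.

**Lemma 3.** Fix $m$. For all large $k$ and all $D\le e^{k/100}$, there are disjoint sets $\mathcal C_1,\dots,\mathcal C_D\subset\{\pm1\}^k$ with two properties.

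1. Distinct words of their union differ in at least $k/4$ positions.
2. Let $y_1,\dots,y_m$ be conditionally independent observations of a string $\theta$. Let $\phi_1,\dots,\phi_m$ be $[0,1]$-valued functions that vanish outside $Y$. For every $j$, the value of $\mathbb E\prod_l\phi_l(y_l)$ changes by at most $e^{-k/400}$ when $\theta$ is uniform on $\mathcal C_j$ instead of uniform on $\{\pm1\}^k$.

*Proof.* Fill each set with $\lceil e^{k/100}\rceil$ independent uniform words. By Hoeffding's inequality, the first property fails with probability at most $4e^{k/25}e^{-k/8}$.

The change in the second property is affine in each $\phi_l$, so it suffices to check the $2^{m|Y|}$ tuples of indicator functions. Hoeffding's inequality and a union bound give failure probability at most $2D\,2^{m|Y|}\exp(-2e^{k/200})$. Both probabilities tend to zero. ∎

The game has tables $\Theta_0,\dots,\Theta_T\in\{\pm1\}^{k\times D}$. Let $j_{-1}=1$, and draw $j_0,\dots,j_T$ independently and uniformly from $\{1,\dots,D\}$. Column $j_{t-1}$ of $\Theta_t$, denoted $\theta_t$, is drawn uniformly from $\mathcal C_{j_t}$. We call this column *planted*. All other bits are independent and uniform. Each node receives its own independent observation of every column of every table. The nodes communicate as in Section II, and the master must output $j_T$.

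**Theorem 2.** Fix $m$ and $T$. Let $k\to\infty$, with $k\le D\le e^{k/100}$ and $B=o(Dk)$. Then the best success probability of a $T$-round protocol with $B$-bit replies tends to zero.

The proof is in the Appendix. The allowance $B=o(Dk)$ is what lets one game serve both regimes: we take $D=k$ for vectors and exponentially large $D$ for matrices.

### B. Embedding the game

**Theorem 3.** Under Assumption 2, in both regimes,

$$\mathcal E_T\ge\frac1{32}\max\Big\{\varepsilon_T(Cn),\frac{\sigma^2}{\mu N}\Big\}.$$

The hard instances for the first term have sufficiently large dimension, depending on the other parameters and on the function $B$.

*Proof.* For $\delta\le1/2$, the laws of $s$ independent signs with means $\delta$ and $-\delta$ are at total variation distance at most $\sqrt{3s\delta^2/2}$, by Pinsker's inequality. We use this fact twice.

For the second term, take $d=1$ and $f(x,\xi)=\mu x^2/2-\sigma\xi x$, where $\xi$ is a sign with mean $\pm\delta$ and $\delta=1/(4\sqrt N)$. An error below $\sigma^2\delta^2/(2\mu)$ identifies the sign of the mean. The two laws of the full sample are at distance less than $1/3$, so this cannot be done with probability $2/3$ under both.

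We now prove the bound $\varepsilon_T(Cn)/32$.

*Step 1: a chain of links.* The variable $x$ consists of blocks in $\mathbb R^k$. They are $x_0,x_1,\dots,x_T$ in the matrix regime and $x_0,v_1,x_1,\dots,v_T,x_T$ in the vector regime. Each block $w$ is joined to its predecessor $u$ by a link, with $u$ absent for the first block. The loss is

$$f(x,\xi)=\frac\mu2\|x\|^2+\frac\mu2\|x_T\|^2+\sum_{\rm links}\iota\Big[\frac{\bar h}2(\|u\|^2+\|w\|^2)-P(u,w)\Big].\tag{10}$$

Each link has its own number $\bar h\in[\mu,H/5]$, activation $\iota\sim\mathrm{Bernoulli}(q)$ with $q=\mu/\bar h$, and random coupling $P$. These random objects are independent. Every coupling will satisfy $\|\nabla^2P\|\le\bar h$ and have an $(L/2)$-Lipschitz Hessian.

Each bracket is then convex and $2\bar h$-smooth. Odd-numbered links act on disjoint blocks, and so do even-numbered links. Hence (10) satisfies the Hessian conditions of Assumption 1. Moreover,

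$$F(x)=\frac{3\mu}2\|x\|^2-\sum_{\rm links}q\,\mathbb EP(u,w).\tag{11}$$

When the link into $x_t$ is active, it draws a sign matrix $S\in\{\pm1\}^{k\times D}$ with independent entries and mean $\delta\Theta_t$. Here

$$\delta=\frac p{2\sqrt{nq}},$$

which is smaller than any prescribed universal constant once $C_1$ is large. Write $s_j$ for column $j$ of $S/\sqrt k$, and put $c_t=\theta_t/\sqrt k$. We choose couplings and deterministic scales $\rho_t$ so that

$$\|x_t^*-\rho_tc_t\|\le\rho_t/8.\tag{12}$$

The first link has $\bar h=\mu$ and $P=\frac\sigma2\langle s_1,x_0\rangle$. We set $\rho_0=\sigma\delta/(6\mu)$, so that $\mu\rho_0^2=p^2\sigma^2/(144\mu n)$.

*Step 2: a smooth table lookup.* Let $\chi(u)$ be a fixed smooth function of $\|u\|^2$ that equals one for $\|u\|\le1/4$ and zero for $\|u\|\ge2/5$. For unit vectors $s_1,\dots,s_D$, define

$$\Gamma(u,w)=\sum_{j=1}^D\sum_{\theta\in\mathcal C_j}\chi(u-\theta/\sqrt k)\,\chi(w/8)\,\langle s_j,w\rangle.$$

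The normalized codewords are at mutual distance at least one, so the summands have disjoint supports. There is therefore a universal $c\in(0,1]$ such that the first three derivatives of $c\Gamma$ have norm at most $1/2$.

For $h\le\min\{\bar h,L\rho\}$, the coupling

$$P_{h,\rho}(u,w)=ch\rho^2\,\Gamma(u/\rho,w/\rho)$$

meets the requirements of Step 1. If $u/\rho$ is within $1/4$ of a normalized word of $\mathcal C_j$ and $\|w\|\le2\rho$, then

$$P_{h,\rho}(u,w)=ch\rho\,\langle s_j,w\rangle.\tag{13}$$

In particular, the coupling is locally independent of $u$.

*Step 3: the matrix regime.* Take $D=\lfloor e^{k/100}\rfloor$. Join $x_{t-1}$ to $x_t$ by $P_{h,\rho_{t-1}}$, built from the columns of $S/\sqrt k$, with

$$h=\min\{H/5,L\rho_{t-1}\},\qquad \bar h=\max\{h,\mu\}.$$

Set $\rho_t=cqh\delta\rho_{t-1}/(3\mu)$, which is at most $\rho_{t-1}/3$. By (11) and (13), the point with blocks $\rho_tc_t$ is stationary, so it equals $x^*$. Since $qh^2/\mu^2=\min\{h/\mu,h^2/\mu^2\}$,

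$$\rho_t^2=\frac{c^2p^2}{36n}\min\Big\{\frac h\mu,\frac{h^2}{\mu^2}\Big\}\rho_{t-1}^2\ge\frac{\psi_{\rm mat}(\mu\rho_{t-1}^2)}{Cn}\,\rho_{t-1}^2.\tag{14}$$

*Step 4: the vector regime.* Take $D=k$. We now separate the nonlinear lookup from the noisy table, so that the table enters through a quadratic term with large curvature.

Join $x_{t-1}$ to $v_t$ by the deterministic coupling $P_{h,\rho_{t-1}}$ built from the standard basis vectors $e_1,\dots,e_k$, with $h=\min\{\mu,L\rho_{t-1}\}$ and $\bar h=\mu$. Join $v_t$ to $x_t$ using $\bar h=H/5$ and

$$P(v_t,x_t)=\frac{\bar h}{C_0\sqrt k}\,\langle x_t,Sv_t\rangle\,\mathbf 1\{\|S\|\le C_0\sqrt k\}.$$

A $k\times k$ matrix with independent centered entries bounded by 2 has norm $O(\sqrt k)$ with probability at least $1-2e^{-k}$ [24, Theorem 4.4.5]. Each table is a uniform sign matrix with one column replaced. For a large universal $C_0$, all tables therefore satisfy $\|\Theta_t\|\le C_0\sqrt k/2$ with probability $1-o(1)$. Fix such tables.

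The indicator in $P$ then vanishes with probability at most $2e^{-k}$. Hence $q\,\mathbb EP=\mu\langle x_t,\bar Sv_t\rangle$, where

$$\Big\|\bar S-\frac{\delta\,\Theta_t}{C_0\sqrt k}\Big\|=o(1),\qquad \|\bar S\|\le\delta\quad\text{for large }k.$$

Put $\rho'=ch\rho_{t-1}/(3\mu)$ and $\rho_t=\rho'\delta/(3C_0)$. Where (13) applies, the stationarity equations of (11) for the pair $(v_t,x_t)$ have the solution

$$v_t=(I-\bar S^\top\bar S/9)^{-1}\rho'e_{j_{t-1}},\qquad x_t=\bar Sv_t/3.$$

It satisfies $\|v_t-\rho'e_{j_{t-1}}\|\le\rho'\delta^2/8$, and therefore

$$\|v_t\|\le\rho_{t-1},\qquad \|x_t-\rho_tc_t\|\le\rho_t\big(C_0\delta^2/8+o(1)\big)\le\rho_t/8.$$

Thus (13) does apply at every decoding link. The point constructed is $x^*$, and (12) holds. Finally, $\delta^2=p^2\kappa/(20n)$ gives

$$\rho_t\le\rho_{t-1}/3,\qquad \rho_t^2\ge\frac{\psi_{\rm vec}(\mu\rho_{t-1}^2)}{Cn}\,\rho_{t-1}^2.\tag{15}$$

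*Step 5: the noise at the solution.* The gradient $\nabla f(x^*,\xi)$ has mean zero, and the variances of the independent links add. The first link contributes at most $\sigma^2/4$. An active link between $x_{t-1}$ and $x_t$ has gradient $O(\bar h\rho_{t-1})$ at $x^*$, so it contributes $O(q\bar h^2\rho_{t-1}^2)=O(\mu H\rho_{t-1}^2)$. These contributions sum to $O(\sigma^2\kappa/n)\le\sigma^2/2$. Assumption 1 therefore holds in full.

*Step 6: the reduction.* Generate all activations publicly; they are independent of the tables. Since $q\ge5/\kappa$, the Chernoff bound and Assumption 2 show that, with probability at least $0.9$, every node has at most $2nq$ active samples on every link.

On this event, a node's data about one table bit consist of at most $2nq$ signs with mean $\pm\delta$. Their two possible laws are at distance at most $\sqrt{3nq\delta^2}\le p$. They can thus be written as $(1-p)R^0+pR^\pm$ with a common component $R^0$. A node in the game can generate exactly these data by drawing from $R^0$ when the bit is erased and from $R^\pm$ when it is revealed.

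Suppose an optimization protocol achieves error below $\mu\rho_T^2/32$ with probability $2/3$. On success, strong convexity and (12) place the last block of its output, divided by $\rho_T$, within $3/8$ of $c_T$. The nearest codeword then reveals $j_T$. The simulated protocol wins the game with probability at least $2/3-0.1-o(1)$.

In both regimes $d=\Theta_T(k)$ and $B(d)=o(Dk)$, so this contradicts Theorem 2 for large $k$. Finally, (14), (15) and monotonicity give $\mu\rho_T^2\ge\varepsilon_T(Cn)$. ∎

## V. Application to the Choice of Rounds and Workers

Theorems 1 and 3, together with (5), prove (4). We now express the result as a trade-off between $T$ and $m$.

**Corollary 1.** Under Assumption 2, in either regime,

$$\mathcal E_T\asymp_T\frac{\sigma^2}{\mu N}\max\Big\{1,\frac m{m_T}\Big\},\qquad m_T=\prod_{t=0}^{T-1}\frac n{\psi(\varepsilon_t(n))}.$$

Thus, for fixed $T$, the centralized accuracy is attainable in all dimensions exactly when $m=O(m_T)$.

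*Well-conditioned problems.* Fix $\mu,H,L,\sigma$ with $L<\infty$ and $\kappa\ge5$, and let $n\to\infty$. In both regimes $\varepsilon_{t+1}\asymp\varepsilon_t^2/n$, so $m_T\asymp n^{2^{T+1}-2}$. For $m=n^\gamma$ with fixed $\gamma>0$, the optimal number of rounds is exactly

$$\lceil\log_2(\gamma+2)\rceil-1.$$

If $L=\infty$, the optimal number is $\lceil\gamma\rceil$. Second-order smoothness therefore reduces the number of rounds exponentially, and one vector per worker per round captures the whole gain. One round supports $N^{2/3}$ workers, and two rounds support $N^{6/7}$.

*Ill-conditioned problems.* Take $H=L=\sigma=1$ and $\mu=n^{-\alpha}/5$ with $0\le\alpha<1$. Then $\Delta(\varepsilon_t)\asymp n^{\beta_t}$, where $\beta_0=4\alpha-1$ and

$$\beta_{t+1}=\beta_t-1+\begin{cases}\alpha+\min\{0,\beta_t\}&\text{for vectors},\\ \min\{\alpha,\beta_t/2,\beta_t\}&\text{for matrices}.\end{cases}$$

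We obtain $m_T\asymp n^{\beta_0-\beta_T}$, which gives Table I.

Formula (2) also shows when Hessians are worth sending. While $\Delta\ge\kappa^2$, first-order steps are optimal in both regimes. For $1\le\Delta\le\kappa^2$, matrix messages give convergence of order $3/2$, while messages of $o(d^2)$ bits give only linear convergence. For $\Delta\le1$ both regimes converge quadratically, and matrices gain a factor $\kappa$ per round.

The results have three limits. They do not cover condition numbers above the range of Assumption 2, where acceleration becomes necessary. The lower bound concerns large dimension, and faster protocols may exist when $d$ is small. Finally, Theorems 1 and 3 allow $T$ to grow, but the ratio between their bounds is then no longer a constant.

## Appendix

### A. Proof of Theorem 2

By fixing its randomness we may assume that the protocol is deterministic. Let $X_l$ be all observations of node $l$, and let $M^t$ be all replies in the first $t$ rounds. We give $X_1$ and all earlier replies to every node, which makes the master's broadcasts unnecessary. The reply of worker $l$ in round $t$ is then a function of $(X_l,X_1,M^{t-1})$. All $o(\cdot)$ terms below are uniform over protocols.

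For $-1\le s\le T$, let $\mathbb P_s$ be the experiment in which only $\theta_0,\dots,\theta_s$ are planted and all other columns are uniform. The indices $j_0,\dots,j_T$ are drawn in every experiment. The game is $\mathbb P_T$. For a worker $i$, put

$$Z_{s,i}=\big(j_0,\dots,j_T,\ \text{all columns except }\theta_s,\ X_1,\ X_i,\ M^s\big).$$

**Claim.** For $0\le s\le T$ and every worker $i$, the laws of $Z_{s,i}$ under $\mathbb P_s$ and $\mathbb P_{s-1}$ are at total variation distance $o(1)$.

Under $\mathbb P_{T-1}$, the index $j_T$ is independent of $(X_1,M^T)$. The claim for $s=T$ thus bounds the success probability by $1/D+o(1)$. We prove the claim by induction on $s$.

*Heavy columns.* Fix $s$. Given $X_1$ and a possible transcript $M$ of $s$ rounds, let $\mathcal A_l$ be the set of inputs on which worker $l$ gives its replies in $M$ when shown the earlier rounds of $M$. The actual transcript equals $M$ exactly when $X_l\in\mathcal A_l$ for every worker. The set $\mathcal A_l$ depends on the last round of $M$ only through the reply of worker $l$.

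Write $X_{l,u}$ for node $l$'s observation of column $u$ of $\Theta_s$. Define $\phi_{l,u}(y)$ as the probability that the following input lies in $\mathcal A_l$:

- it agrees with $X_l$ on all tables other than $\Theta_s$;
- it equals $y$ on column $u$ of $\Theta_s$;
- it contains fresh observations of the other columns of $\Theta_s$.

Let $\pi(\cdot\mid y_1)$ be the law of a second observation of a uniform string, given a first observation $y_1$. Let $\bar\phi_{l,u}$ be the mean of $\phi_{l,u}$ under $\pi(\cdot\mid X_{1,u})$. Put $\lambda=1/(2000m)$. We call column $u$ *heavy for $l$* if, for the actual transcript,

$$\phi_{l,u}(X_{l,u})>e^{\lambda k}\,\bar\phi_{l,u}.$$

*Step 1: under $\mathbb P_{s-1}$, column $j_{s-1}$ is heavy for $l$ with probability $o(1)$.* For $s=0$ there are no replies, so $\phi_{l,u}\equiv1$ and no column is heavy. Let $s\ge1$. The event in question is determined by $Z_{s-1,l}$, so by induction we may compute its probability under $\mathbb P_{s-2}$. In that experiment $j_{s-1}$ is independent of all tables and observations. It therefore suffices to bound the average over $u$ of the probability that $u$ is heavy.

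Let $M'$ consist of $M^{s-1}$ and the reply of worker $l$ in round $s$. Its entropy is $O(mTB)=o(Dk)$. Let $\mathcal G$ consist of $X_1$ and all observations of the tables other than $\Theta_s$. Given $\mathcal G$, the bits of $\Theta_s$ are independent, and each is either known or uniform. Superscripts $-b$ and $-u$ will denote the removal of a bit or a column.

Let $O_b$ be the workers' observations of bit $b$ of $\Theta_s$. Given $(\Theta_s,\mathcal G)$, these are independent across bits. Hence

$$\sum_bI(M';O_b\mid\Theta_s,\mathcal G)=o(Dk),\qquad \sum_uI(M';X_{l,u}\mid\Theta_s,\mathcal G)=o(Dk).\tag{16}$$

Fix $\mathcal G$, $\Theta_s^{-b}$, and a bit $b$ not revealed by $\mathcal G$. Let $R_\pm$ be the laws of $M'$ for the two values of this bit. Let $R_\perp$ be its law when every worker misses the bit. This event has probability at least $(1-p)^m$, and $R_\perp$ does not depend on the value of the bit.

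By Pinsker's inequality, the information between $M'$ and $O_b$, given the value $\pm$, is at least $2(1-p)^m\,\mathrm{TV}(R_\perp,R_\pm)^2$. The information between $M'$ and the bit itself is at most

$$\mathrm{TV}(R_+,R_-)\le\mathrm{TV}(R_+,R_\perp)+\mathrm{TV}(R_-,R_\perp).$$

Indeed, the channel from the bit to $M'$ can be simulated by an erasure channel that reveals the bit with probability $\mathrm{TV}(R_+,R_-)$. Bits revealed by $\mathcal G$ contribute nothing. Averaging and applying Jensen's inequality gives

$$I(M';\Theta_s(b)\mid\Theta_s^{-b},\mathcal G)\le\sqrt{2(1-p)^{-m}\,I(M';O_b\mid\Theta_s,\mathcal G)}.$$

By (16) and Cauchy–Schwarz, the sum of the left side over all $b$ is $o(Dk)$.

Now set $I_u=I(M';X_{l,u}\mid\Theta_s^{-u},\mathcal G)$. The chain rule and the independence of the bits give

$$I_u\le\sum_{b\in\text{column }u}I(M';\Theta_s(b)\mid\Theta_s^{-b},\mathcal G)+I(M';X_{l,u}\mid\Theta_s,\mathcal G).$$

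Thus $D^{-1}\sum_uI_u=o(k)$.

Given $(\Theta_s^{-u},\mathcal G)$, the law of $X_{l,u}$ is $\pi(\cdot\mid X_{1,u})$. The set $\{y:\phi_{l,u}(y)>e^{\lambda k}\bar\phi_{l,u}\}$ is determined by $(M',\Theta_s^{-u},\mathcal G)$. By Markov's inequality it has measure at most $e^{-\lambda k}$ under that law. For any two laws $R,R'$ and any set $E$,

$$R(E)\log\frac1{R'(E)}\le\mathrm{KL}(R\|R')+\log2.$$

Applying this to the posterior and prior laws of $X_{l,u}$ bounds the probability that $u$ is heavy by $(I_u+\log2)/(\lambda k)$. The average over $u$ is $o(1)$, as required.

*Step 2: planting $\theta_s$ is not detected.* Condition on the following data, whose joint law is the same under $\mathbb P_s$ and $\mathbb P_{s-1}$:

- all indices and all columns except $\theta_s$;
- all observations of tables other than $\Theta_s$;
- the observations of nodes $1$ and $i$ outside $\theta_s$.

The column $\theta_s$ is then uniform on $\mathcal C_{j_s}$ in one experiment and on $\{\pm1\}^k$ in the other. Let $y_l$ be node $l$'s observation of it, and drop the column index $j_{s-1}$ from $\phi$ and $\bar\phi$.

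Call an outcome *good* if every $y_l$ lies in $Y$ and the column is heavy for no worker $l\ne i$. By Step 1 and the Chernoff bound, the unconditional probability of a good outcome under $\mathbb P_{s-1}$ is $1-o(1)$.

Fix $y_1',y_i'\in Y$ and a transcript $M$. Together with the conditioning, they determine $X_1$, $X_i$ and the functions $\phi_l$. Put

$$\tilde\phi_l(y)=\phi_l(y)\,\mathbf 1\{y\in Y,\ \phi_l(y)\le e^{\lambda k}\bar\phi_l\}.$$

In either experiment, the conditional probability of a good outcome with $(y_1,y_i,M^s)=(y_1',y_i',M)$ equals

$$\mathbf 1\{X_i\in\mathcal A_i\}\ \mathbb E\Big[\mathbf 1\{y_1=y_1'\}\,\mathbf 1\{y_i=y_i'\}\prod_{l\ne1,i}\tilde\phi_l(y_l)\Big].$$

Rescale each $\tilde\phi_l$ into $[0,1]$ and apply Lemma 3. The two probabilities differ by at most

$$e^{-k/400}\,e^{m\lambda k}\,\mathbf 1\{X_i\in\mathcal A_i\}\prod_{l\ne1,i}\bar\phi_l.$$

For fixed $y_1'$ and $y_i'$, the expression $\mathbf 1\{X_i\in\mathcal A_i\}\prod_l\bar\phi_l$ sums to one over $M$. It is the law of the transcript when the remaining $y_l$ are drawn independently from $\pi(\cdot\mid y_1')$. The sum of all the differences is therefore at most

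$$|Y|^2e^{m\lambda k}e^{-k/400}\le e^{-k/1000}.$$

The variable $Z_{s,i}$ is a function of the conditioning data and $(y_1,y_i,M^s)$. Hence, for every event $E$ determined by $Z_{s,i}$,

$$\mathbb P_{s-1}(E)\le\mathbb P_{s-1}(E\cap\text{good})+o(1)\le\mathbb P_s(E)+o(1).$$

This proves the claim and the theorem. ∎
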